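# A Short Proof of Sparsity and Learning Rates for Thresholded Spectral Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the sparsity and error bounds of Guo, Xiang, Guo and Zhou for thresholded spectral algorithms. One Lipschitz estimate transfers the regularity condition to the empirical features, after which the analysis is scalar. The proof uses no effective dimension, no estimate for products of operator powers, and no lower bound on the eigenvalues, and it gives slightly stronger bounds. We also show that the qualification hypothesis in the original theorem on polynomial decay needs a correction. We prove that theorem for all parameter values for which it is true, and give a counterexample for the others.

**Key words and phrases.** Learning theory; soft thresholding; empirical features; sparsity; qualification.

**AMS Subject Classification Numbers.** 68T05, 68Q32, 41A25.

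## 1 Introduction and Main Results

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times[-M,M]$ with marginal $\rho_X$. We wish to learn the regression function $f_\rho(x)=\mathbb E[y\mid x]$ from an independent sample $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$, with the error measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$.

Spectral algorithms [1, 9] do this by applying a filter function to an empirical integral operator. The schemes of [3, 4] produce sparse expansions in the eigenfunctions of that operator. Guo, Xiang, Guo and Zhou [6] combined the two methods and proved that the output is both sparse and accurate. Their proof, the only one known to us, has two substantial parts. One is a case analysis of sums that couple population and empirical eigenfunctions. The other consists of effective dimension and operator estimates imported from [5]. We replace both by Lemma 2.2 below.

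Let $K$ be a Mercer kernel on $X$, with reproducing kernel Hilbert space $(\mathcal H_K,\langle\cdot,\cdot\rangle,\|\cdot\|_K)$. Put $K_x=K(x,\cdot)$ and $\kappa=\max\{1,\sup_x\sqrt{K(x,x)}\}$. The operators
$$L_K=\int_X K_x\otimes K_x\,d\rho_X,\qquad L_K^{\mathbf x}=\frac1m\sum_{j=1}^mK_{x_j}\otimes K_{x_j}$$
on $\mathcal H_K$ are positive and Hilbert–Schmidt, with spectra in $[0,\kappa^2]$. Denote their eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and $\mu_1\ge\mu_2\ge\cdots$, respectively, extended by zeros if $\mathcal H_K$ has finite dimension. The *empirical features* are an orthonormal basis $\{\psi_i\}$ of $\mathcal H_K$, depending only on $\mathbf x=\{x_j\}$, with $L_K^{\mathbf x}\psi_i=\mu_i\psi_i$.

**Definition 1.1** ([6]). A family $g_\lambda:[0,\kappa^2]\to\mathbb R$ is a *filter function with qualification* $\nu_g\ge\frac12$ if there are constants $b$ and $c_\nu$ such that, for all $t,\lambda\in(0,\kappa^2]$,
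$$|g_\lambda(t)|\le \frac b{\max\{\lambda,t\}},\tag{1}$$
$$|1-tg_\lambda(t)|\,t^\nu\le c_\nu\lambda^\nu\qquad(0<\nu\le\nu_g).\tag{2}$$
For $\gamma>0$ let $G_\gamma(t)=\operatorname{sgn}(t)\max\{|t|-\gamma/2,0\}$. The *thresholded spectral algorithm* outputs
$$f_{\mathbf z}=\sum_ic^i_{\mathbf z}\psi_i,\qquad c^i_{\mathbf z}=g_\lambda(\mu_i)G_\gamma(a_i),\qquad a_i=\frac1m\sum_{j=1}^my_j\psi_i(x_j).\tag{3}$$

Letting $\lambda\to0$ in (2) shows that $b\ge1$. Throughout, $0<\lambda\le\kappa^2$ and $0<\delta<1$, and we assume the regularity condition
$$f_\rho=L_K^ru_\rho\quad\text{for some }r>0\text{ and }u_\rho\in\mathcal H_K.\tag{4}$$
From now on we write
$$\ell_k=\log\frac{6k}\delta,\qquad s=\max\{2,2r+1\},\qquad \nu=\min\{r+\tfrac12,\nu_g\}.$$
We keep the constant of [6],
$$C_0=64\max\{\sqrt2\kappa M,\ 8\kappa^{2r+4}\|u_\rho\|_K,\ 16^{r}\kappa^{2r+2}\|u_\rho\|_K\},\tag{5}$$
and, in the next two theorems, its threshold
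$$\gamma=C_0(D_2/\kappa^2+1)^{r+1}\ell_m^{r+1}m^{-(r+1)/s}.\tag{6}$$

**Theorem 1.2.** *Assume (4) and $\lambda_i\le D_2i^{-\alpha}$ for all $i$, where $\alpha>1$. Choose $\gamma$ by (6). Then, with confidence at least $1-\delta$, we have $c^i_{\mathbf z}=0$ for all $i\ge m^{1/(\alpha s)}+1$, and*
$$\|f_{\mathbf z}-f_\rho\|_\rho\le C\left(\ell_m^{r+1}m^{-\theta}+\lambda^\nu\right),\qquad \theta=\frac{2r+1-1/\alpha}{2s},\tag{7}$$
*where $C$ does not depend on $m$, $\delta$ or $\lambda$. In particular, take $\lambda=m^{-q}$ as in [6], with*
$$q=\begin{cases}\dfrac1s\left(1-\dfrac1{2\alpha(r+1)}\right),&0<r\le1,\\[2mm] \dfrac{3\alpha-1}{4\alpha(r+1)},&r>1.\end{cases}\tag{8}$$
*Then the error is at most $2C\ell_m^{r+1}m^{-\theta}$ provided $q\nu_g\ge\theta$. This proviso holds whenever $\nu_g\ge r+\frac12$.*

**Remark 1.3.** The parameters, the sparsity bound and the exponent $\theta$ are those of [6, Theorem 1.5]. The power of the logarithm drops from $\max\{r+2,\frac52\}$ to $r+1$, and the hypothesis $\lambda_i\ge D_1i^{-\alpha}$ is removed.

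The statement in [6] assumes only $\nu_g\ge r$. However, the proof of Proposition 2.9 there uses the constant $c_{r+1/2}$, and so needs $\nu_g\ge r+\frac12$. Proposition 4.3 below shows that the stated rate is false whenever $q\nu_g<\theta$. For example, $g_\lambda(t)=1/(t+\lambda)$ with $r=\nu_g=1$ and $\alpha=2$ can have error at least of order $m^{-7/24}$, whereas $\theta=10/24$. Our proviso is therefore necessary and sufficient. If one takes $\lambda\le1/m$ instead, (7) gives the exponent $\theta$ for every filter function and every $r>0$.

For exponential decay no correction is needed.

**Theorem 1.4.** *Assume (4) and $\lambda_i\le D_2\beta^{-i}$ for all $i$, where $\beta>1$. Choose $\gamma$ by (6) and $\lambda=D_2\frac{\log m}m\in(0,\kappa^2]$. Then, with confidence at least $1-\delta$, we have $c^i_{\mathbf z}=0$ for all $i\ge\frac{\log(m+1)}{s\log\beta}+1$, and*
$$\|f_{\mathbf z}-f_\rho\|_\rho\le C'\ell_m^{r+3/2}m^{-\min\{\frac{2r+1}4,\frac12\}},$$
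*where $C'$ does not depend on $m$ or $\delta$.*

**Remark 1.5.** This contains [6, Theorem 1.7], where the bound is of order $\ell_m^{r+5/2}m^{-\min\{r,1/2\}}$. The power of $m$ is strictly better when $r<\frac12$.

Several ingredients of our proof are known. The concentration bounds in Lemma 2.1 are, up to constants and logarithms, those of [3, 6]. Splitting the indices by the size of $\mu_i$ also appears in [6]. We take from [1] the ideas of transferring a regularity condition by perturbing an operator function, and of comparing $\|\cdot\|_\rho$ with the empirical norm through $\|L_K-L_K^{\mathbf x}\|$; see [7] for a recent transfer argument based on the effective dimension. The Hilbert–Schmidt Lipschitz inequality is classical, and the proof we reproduce is in [2, Lemma 7], where it is credited to A. Maurer. Our simplification is to apply that inequality to a power function truncated from below, and to observe that thresholding discards the features on which the norm comparison loses more than a constant.

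Section 2 proves sparsity and splits the error into two terms. Section 3 bounds these terms. Section 4 gives the general error bound, the two theorems above, and the counterexample. The only results we quote are the inequalities of McDiarmid and Weyl.

## 2 Sparsity and Error Decomposition

### 2.1 Representation by empirical features

Put
$$f_i=\langle f_\rho,\psi_i\rangle,\qquad \varepsilon=2\sqrt{\ell_1/m},\qquad \eta=M\sqrt{2\ell_m/m},$$
and note that $\ell_m\ge\ell_1>1$.

McDiarmid's inequality [10] concerns a function $F$ of independent random variables that changes by at most $d_j$ when the $j$-th variable is changed. It states that $\mathbb P(F-\mathbb EF\ge t)\le\exp(-2t^2/\sum_jd_j^2)$ for $t>0$.

**Lemma 2.1.** *With confidence at least $1-\delta$,*
$$\|L_K-L_K^{\mathbf x}\|_{\rm HS}\le\kappa^2\varepsilon\qquad\text{and}\qquad|a_i-\mu_if_i|\le\eta\sqrt{\mu_i}\quad\text{for all }i.\tag{9}$$

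*Proof.* Let $F=\|L_K-L_K^{\mathbf x}\|_{\rm HS}$. We have $\langle K_x\otimes K_x,K_{x'}\otimes K_{x'}\rangle_{\rm HS}=K(x,x')^2\in[0,\kappa^4]$. Hence $\mathbb EF^2\le\kappa^4/m$ by independence, and we may take $d_j=\sqrt2\kappa^2/m$. So $F\le\kappa^2(1+\sqrt{\ell_1})/\sqrt m\le\kappa^2\varepsilon$, except with probability at most $\delta/6$.

Now condition on $\mathbf x$. The mean of $a_i$ is $\langle L_K^{\mathbf x}f_\rho,\psi_i\rangle=\mu_if_i$. Changing $y_j$ changes $a_i$ by at most $d_j=2M|\psi_i(x_j)|/m$, and $\sum_jd_j^2=4M^2\mu_i/m$. If $\mu_i=0$, then $a_i=0$. For each of the at most $m$ other indices, the second inequality in (9) fails with probability at most $2e^{-\ell_m}=\delta/(3m)$. A union bound finishes the proof. □

*In the rest of Section 2 and in Section 3 we fix a sample satisfying (9).* Define
$$\omega=\kappa^{2r}\varepsilon^{\min\{r,1\}},\qquad w(t)=\max\{t^r,\omega\},\qquad B=(1+r)\|u_\rho\|_K.$$
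The key lemma says that (4) remains true for $L_K^{\mathbf x}$ once $t^r$ is replaced by $w(t)$.

**Lemma 2.2.** *We have $f_i=w(\mu_i)v_i$ with $\sum_iv_i^2\le B^2$.*

*Proof.* On $[0,\kappa^2]$ the function $w$ is Lipschitz with constant $H=r\omega/(\kappa^2\varepsilon)$. Indeed, for $r\le1$ it is constant up to $\kappa^2\varepsilon$ and then has slope at most $r(\kappa^2\varepsilon)^{r-1}=H$. For $r>1$ its slope is at most $r\kappa^{2r-2}=H$.

Let $\{e_k\}$ be an orthonormal basis of $\mathcal H_K$ with $L_Ke_k=\sigma_ke_k$. Then
$$\begin{aligned}\|w(L_K)-w(L_K^{\mathbf x})\|_{\rm HS}^2&=\sum_{i,k}\big(w(\sigma_k)-w(\mu_i)\big)^2\langle e_k,\psi_i\rangle^2\\&\le H^2\sum_{i,k}(\sigma_k-\mu_i)^2\langle e_k,\psi_i\rangle^2=H^2\|L_K-L_K^{\mathbf x}\|_{\rm HS}^2\le(r\omega)^2.\end{aligned}$$
Since $w(t)\ge t^r$, we can write $f_\rho=w(L_K)u$ with $\|u\|_K\le\|u_\rho\|_K$. Since $w\ge\omega$, the function
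$$v=w(L_K^{\mathbf x})^{-1}f_\rho=u+w(L_K^{\mathbf x})^{-1}\big(w(L_K)-w(L_K^{\mathbf x})\big)u$$
has norm at most $(1+r)\|u\|_K$. Take $v_i=\langle v,\psi_i\rangle$. □

### 2.2 Sparsity

Let $p\in\mathbb N$, $\Lambda$ and $\gamma$ satisfy
$$\Lambda\ge\max\Big\{\frac{\lambda_{p+1}}{\kappa^2},\frac1{\sqrt m}\Big\},\qquad\gamma\ge C_0\ell_m^{r+1}\Gamma,\quad\text{where }\ \Gamma=\max\Big\{\Lambda^{r+1},\sqrt{\Lambda/m}\Big\}.\tag{10}$$
We cut the empirical spectrum at the level
$$\tau=3\kappa^2\sqrt{\ell_1}\,\Lambda\ \ge\ \lambda_{p+1}+\kappa^2\varepsilon\tag{11}$$
and set $\mathcal S=\{i:\mu_i>\tau\}$.

The size of $\gamma$ is used only through the inequalities
$$B\tau w(\tau)\le\gamma/16,\qquad\eta\sqrt\tau\le\gamma/16.\tag{12}$$
To check them, note that $w(\tau)=\tau^r$ if $r\le1$. If $r>1$, then $\tau\omega=6\kappa^{2r+2}\ell_1\Lambda/\sqrt m$, and $\Lambda/\sqrt m\le\Gamma$ both for $\Lambda\le1$ and for $\Lambda>1$. In either case $\tau w(\tau)\le(3\kappa^2\ell_m)^{r+1}\Gamma$. Also $\eta\sqrt\tau\le\sqrt6\,\kappa M\ell_m\Gamma$. Now (12) follows from (5), (10) and $(1+r)3^r\le(3e)^r\le16^r$.

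**Proposition 2.3.** *Under (10), we have $\mathcal S\subseteq\{1,\dots,p\}$, and $c^i_{\mathbf z}=0$ for $i\notin\mathcal S$.*

*Proof.* Weyl's inequality for positive compact operators states that $|\mu_i-\lambda_i|\le\|L_K-L_K^{\mathbf x}\|$. With (9) and (11) it gives $\mu_{p+1}\le\tau$. If $\mu_i\le\tau$, then (9), Lemma 2.2 and (12) give
$$|a_i|\le\mu_i|f_i|+\eta\sqrt{\mu_i}\le B\tau w(\tau)+\eta\sqrt\tau\le\gamma/2,$$
so $G_\gamma(a_i)=0$. □

### 2.3 Decomposition of the error

Let $h=f_{\mathbf z}-f_\rho=\sum_ih_i\psi_i$. By (9) and (11),
$$\|h\|_\rho^2=\langle L_Kh,h\rangle\le\sum_i(\mu_i+\kappa^2\varepsilon)h_i^2\le2\sum_i\max\{\mu_i,\tau\}\,h_i^2.$$
For $i\notin\mathcal S$ we have $h_i=-f_i$ by Proposition 2.3. For $i\in\mathcal S$,
$$h_i=g_\lambda(\mu_i)\big(G_\gamma(a_i)-\mu_if_i\big)-\big(1-\mu_ig_\lambda(\mu_i)\big)f_i.$$
The triangle inequality therefore yields
$$\|f_{\mathbf z}-f_\rho\|_\rho\le\sqrt2\,(I_1+I_2),\tag{13}$$
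where
$$I_1^2=\sum_{i\in\mathcal S}\mu_i\,g_\lambda(\mu_i)^2\big(G_\gamma(a_i)-\mu_if_i\big)^2,\qquad I_2^2=\sum_{i\in\mathcal S}\mu_i\big(1-\mu_ig_\lambda(\mu_i)\big)^2f_i^2+\tau\sum_{i\notin\mathcal S}f_i^2.$$

## 3 Analysis of the Thresholding and Approximation Errors

Both sums can be estimated term by term.

**Proposition 3.1.** *Under (10),*
$$I_1\le b\sqrt p\left(\frac\gamma{2\sqrt{\max\{\lambda,\tau\}}}+\eta\right).$$

*Proof.* Since $|G_\gamma(t)-t|\le\gamma/2$, (9) gives $|G_\gamma(a_i)-\mu_if_i|\le\gamma/2+\eta\sqrt{\mu_i}$. For $i\in\mathcal S$, (1) gives $\sqrt{\mu_i}\,|g_\lambda(\mu_i)|\le b/\sqrt{\max\{\lambda,\tau\}}$ and $\mu_i|g_\lambda(\mu_i)|\le b$. Finally, $\mathcal S$ has at most $p$ elements. □

**Proposition 3.2.** *Let $W(t)=\kappa^{2r}\big(t^\nu+\mathbf 1_{\{r>1\}}\varepsilon\sqrt t\big)$ and $\bar c=\max\{1,c_{1/2},c_\nu\}$. Under (10),*
$$I_2\le\bar cBW(\lambda)+\frac\gamma{16\sqrt{\max\{\lambda,\tau\}}}.$$

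*Proof.* For $t\ge\tau$ we have $w(t)\le t^r+\mathbf 1_{\{r>1\}}\omega$, by (11). As $0\le r+\frac12-\nu\le r$ and $\kappa\ge1$, it follows that
$$\sqrt t\,w(t)\le W(t)\qquad(\tau\le t\le\kappa^2).\tag{14}$$
By (2), $|1-tg_\lambda(t)|\,W(t)\le\bar c\,W(\lambda)$. Substituting $f_i=w(\mu_i)v_i$ from Lemma 2.2 into $I_2$, we get
$$I_2\le B\max\{\bar c\,W(\lambda),\ \sqrt\tau\,w(\tau)\}.$$
If $\tau\le\lambda$, then $\sqrt\tau\,w(\tau)\le W(\lambda)$ by (14). If $\tau>\lambda$, we use $B\sqrt\tau\,w(\tau)\le\gamma/(16\sqrt\tau)$ from (12). □

## 4 Proof of the Main Results

We begin with a general bound, which needs no assumption on the decay of the eigenvalues.

**Theorem 4.1.** *Assume (4), and let $p,\Lambda,\gamma$ satisfy (10). Then, with confidence at least $1-\delta$, we have $c^i_{\mathbf z}=0$ for all $i\ge p+1$, and*
$$\|f_{\mathbf z}-f_\rho\|_\rho\le b\sqrt p\left(\frac\gamma{\sqrt{\max\{\lambda,\kappa^2\Lambda\}}}+2M\sqrt{\frac{\ell_m}m}\right)+C_1\left(\lambda^\nu+\mathbf 1_{\{r>1\}}\sqrt{\frac{\lambda\ell_1}m}\right),\tag{15}$$
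*where $C_1=3\bar c\,\kappa^{2r}(1+r)\|u_\rho\|_K$.*

*Proof.* On the event of Lemma 2.1, sparsity follows from Proposition 2.3. For the error, insert Propositions 3.1 and 3.2 into (13), and use $\tau\ge\kappa^2\Lambda$, $b\sqrt p\ge1$ and $\sqrt2\,(\frac12+\frac1{16})<1$. □

**Remark 4.2.** For $\nu_g\ge r+\frac12$ this contains the general result [6, Theorem 4.1]. With $\Lambda=\max\{\lambda_p/\kappa^2,m^{-1/2}\}$, condition (10) is exactly the condition on $\gamma$ imposed there. Dropping nonnegative terms and factors at least $1$ from the bounds (34) and (35) of [6] leaves
$$2b\ell_1\sqrt p\left(\frac\gamma{\sqrt{4\lambda+2\lambda_p}}+2\sqrt2M\sqrt{\frac{\ell_m}m}\right)+\widetilde C\left(\lambda^{r+1/2}+\mathbf 1_{\{r>1\}}\sqrt{\frac{\lambda\ell_1}m}\right).$$
Here $\widetilde C$ stands for the constant $C_r'$ or $C_r$ of [6], independent of $m,\delta,\lambda$, for which we take $C_1$. This expression dominates (15), because $4\lambda+2\lambda_p\le6\max\{\lambda,\kappa^2\Lambda\}$ and $2\ell_1>\sqrt6$.

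Both learning rates come from one specialization of (15). Suppose that $\lambda_{p+1}\le D_2m^{-1/s}$, and put
$$\Lambda=(D_2/\kappa^2+1)m^{-1/s},\qquad\theta_0=\frac{2r+1}{2s}=\min\Big\{\frac{2r+1}4,\frac12\Big\}.$$
Then $\Lambda\ge m^{-1/2}$ and $\Lambda^{r+1/2}\ge m^{-\theta_0}\ge m^{-1/2}$. Hence $\Gamma=\Lambda^{r+1}$, and the threshold (6) satisfies (10). Since $\lambda\le\kappa^2$, Theorem 4.1 gives, with confidence at least $1-\delta$,
$$c^i_{\mathbf z}=0\quad(i\ge p+1),\qquad\|f_{\mathbf z}-f_\rho\|_\rho\le C_2\left(\sqrt p\,\ell_m^{r+1}m^{-\theta_0}+\lambda^\nu\right),\tag{16}$$
where $C_2$ does not depend on $m,\delta,\lambda$ or $p$.

*Proof of Theorem 1.2.* Apply (16) with $p=\lceil m^{1/(\alpha s)}\rceil\le2m^{1/(\alpha s)}$. Since $\theta=\theta_0-\frac1{2\alpha s}$, this proves the sparsity bound and (7).

The remaining assertions follow once we show $q(r+\frac12)\ge\theta$, that is,
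$$qs\ge1-\frac1{\alpha(2r+1)}.$$
For $r\le1$ this is immediate from (8). For $r>1$ both sides are affine in $1/\alpha\in[0,1]$. At the two endpoints the inequality reads $\frac{3(2r+1)}{4(r+1)}\ge1$ and $\frac{2r+1}{2r+2}\ge\frac{2r}{2r+1}$, and both are true. □

The variant [6, Theorem 4.2] assumes $D_1i^{-\alpha_1}\le\lambda_i\le D_2i^{-\alpha}$ with $\alpha_1\ge\alpha$. Its exponent is $\theta'=\theta-\max\{1-r,0\}(\alpha_1/\alpha-1)/s\le\theta$. It therefore follows from (7) whenever $q\nu_g\ge\theta'$, and in particular when $\nu_g\ge r+\frac12$.

*Proof of Theorem 1.4.* Apply (16) with $p=\lceil\frac{\log(m+1)}{s\log\beta}\rceil\le(1+\frac1{\log\beta})\ell_m$. Since $\nu\ge\frac12$ and $\lambda\le\kappa^2$, we have $\lambda^\nu\le\kappa^{2\nu-1}\sqrt{D_2\ell_m/m}$. This is absorbed by the first term of the bound, because $\theta_0\le\frac12$. □

It remains to justify the correction in Remark 1.3. The obstruction is the familiar saturation effect (see [1, 8, 9]), which for a prescribed $\lambda$ is already visible without noise. We use the iterated Tikhonov filter, which equals $1/(t+\lambda)$ when $\nu_g=1$.

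**Proposition 4.3.** *For any $\nu_g\ge\frac12$, the family $g_\lambda(t)=t^{-1}\big(1-(1+t/\lambda)^{-\nu_g}\big)$, extended continuously to $t=0$, is a filter function with qualification $\nu_g$. Suppose $\lambda_1>0$, and let $y=\phi(x)$, where $L_K\phi=\lambda_1\phi$ and $\|\phi\|_K=1$. Then $|y|\le\kappa$, condition (4) holds for every $r>0$, and for all $m,\gamma,\lambda$, almost surely,*
$$\|f_{\mathbf z}-f_\rho\|_\rho\ge\sqrt{\lambda_1}\left(\frac\lambda{2\kappa^2}\right)^{\nu_g}.$$

*Proof.* By convexity, $0\le tg_\lambda(t)\le\min\{1,\nu_gt/\lambda\}$, which gives (1). For $0<\nu'\le\nu_g$ we have $(1+t/\lambda)^{-\nu_g}\le(\lambda/t)^{\nu'}$, which gives (2). Also $|\phi(x)|\le\kappa$ and $f_\rho=\phi=L_K^r(\lambda_1^{-r}\phi)$.

Put $\zeta=(\lambda/(2\kappa^2))^{\nu_g}$. There is no noise, so $a_i=\mu_if_i$, and
$$|c^i_{\mathbf z}|\le\mu_ig_\lambda(\mu_i)|f_i|\le(1-\zeta)|f_i|.$$
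Thus $\|f_{\mathbf z}\|_K\le1-\zeta$, and $\|f_{\mathbf z}-\phi\|_\rho\ge\sqrt{\lambda_1}\,|\langle f_{\mathbf z}-\phi,\phi\rangle|\ge\sqrt{\lambda_1}\,\zeta$. □

Apply this to $K(x,x')=2\sum_{i\ge1}i^{-\alpha}\cos(i\pi x)\cos(i\pi x')$ with the uniform measure on $[0,1]$, for which $\lambda_i=i^{-\alpha}$. With $\lambda=m^{-q}$, the error is at least a constant times $m^{-q\nu_g}$. So the rate in [6, Theorem 1.5] fails when $q\nu_g<\theta$, and that in [6, Theorem 4.2] fails when $q\nu_g<\theta'$.

The hypothesis $\nu_g\ge r+\frac12$ in Remark 4.2 is necessary too. In the same example, fix $\lambda$ and $\delta$, and choose $p$ and $\gamma$ as in the proof of Theorem 1.2. As $m\to\infty$, the bounds (34) and (35) of [6] tend to $\lambda^{r+1/2}$ times a constant independent of $\lambda$. If $\nu_g<r+\frac12$, this contradicts Proposition 4.3 for small $\lambda$.
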